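# On the VC Dimension of Node-Individualized Graph Neural Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Relabeling the nodes of a graph can make a graph neural network (GNN) more expressive, at a cost in sample complexity. Pellizzoni, Schulz, Chen and Borgwardt showed that the VC dimension of the resulting model equals the number of Weisfeiler-Leman classes of relabeled graphs. Their proof imports two constructions, one that simulates color refinement and one that classifies color histograms. We give a self-contained proof in which a single formula replaces both. Each vector $a$ that reaches a layer is given the neuron $x\mapsto\mathrm{ReLU}(1+\langle a,x-a\rangle)$, and sorting the vectors by length makes the activation matrix unitriangular. This yields the full theorem, with one neuron per color and one hidden layer in the readout, and without encoding multisets as numbers.

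## 1 Introduction

Message passing GNNs cannot separate graphs that the Weisfeiler-Leman (WL) test fails to separate [13, 18]. Node individualization removes this obstacle by giving the nodes distinct labels. However, a graph may have many individualized versions, and the model is free to classify each of them differently.

The main theorem of Pellizzoni et al. [15, Theorem 1] measures this freedom exactly. For any relabeling function, the VC dimension is the number of WL classes of relabeled graphs. For an individualization scheme, it is the number of their isomorphism classes.

The difficulty lies in the lower bound, which asks for a network realizing any given labeling of these classes. In [15], this network comes from the simulation theorem of [13] and the readout construction of [12]. Both pack a vector of counts into the digits of one number, and then design thresholds to tell the resulting numbers apart. We show that these steps can be dropped, because the vectors themselves can serve as weights. Our contributions are as follows:

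- We write down a ReLU layer, with no parameters left to choose, that maps any finite set of integer vectors to a basis. Its analysis is one identity for the Euclidean norm (Lemma 3).
- We use this layer for every round of message passing and once more for the readout. This proves the main theorem of [15] without any cited result (Theorem 1).
- As a complement, we derive the covering-number bound of [15], without its logarithmic factor, by adapting an argument of [5] (Theorem 2).

### 1.1 Related work

**Expressivity of GNNs** Morris et al. [13] simulate color refinement while keeping the embeddings of distinct colors linearly independent. We borrow this invariant. They maintain it through a positional encoding and sign thresholds, and use two layers per round for ReLU. Geerts et al. [7], whose result is closest to our Proposition 1, need only one ReLU layer per round. They also compress the count vectors to scalars, and then choose suitable scales and a bias. Xu et al. [18] combine a positional encoding with universal approximation.

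For analytic non-polynomial activations, one-dimensional embeddings suffice [2], and Bravo et al. [4] give a simple proof based on zeros of analytic functions. That proof does not apply to ReLU, and it gives separation rather than shattering. See [1, 10] for other economical constructions and [11] for a survey.

**Node individualizations** Examples of such schemes include random features [17], relational pooling [14] and node colorings [6]. We use the framework of [15]. The fact that color refinement identifies individualized graphs is standard [3].

**Sample complexity** Morris et al. [12] first equated the VC dimension of wide GNNs with a count of WL classes. Their readout is a three-layer network that encodes a histogram as an integer, compares it with each candidate, and combines the comparisons by AND gates. Carrasco et al. [5] bound Rademacher complexities by grouping the sample into classes or metric balls.

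**Interpolation** It is classical that one hidden layer with $r$ neurons can interpolate $r$ points [9, 16]. The usual ReLU proof projects the points to a generic line and interleaves thresholds to obtain a triangular matrix [19]. Data points have also been used as weights, for instance for normalized data in [8]. We claim neither the interpolation statement nor these devices as new. Our contribution is the closed form (3) and its use as the only construction in the proof.

## 2 Preliminaries

A graph $G=(V_G,E_G,L_G)$ is simple and undirected, with nodes $V_G=\{1,\dots,n\}$ and labels $L_G(v)$ in a finite set. We write $\mathcal N(v)$ for the neighbors of $v$ and $\simeq$ for label-preserving isomorphism. As in [15], $\mathcal G$ is a set of graphs with $1\le n\le n_{\max}$, and $K=n_{\max}$.

### 2.1 The Weisfeiler-Leman algorithm

Color refinement starts from $C_0=L_G$ and sets

$$C_k(v)=\mathrm{HASH}\big(C_{k-1}(v),\{\!\{C_{k-1}(u):u\in\mathcal N(v)\}\!\}\big),$$

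where HASH is injective and shared by all graphs. In particular, $C_k(v)$ determines all earlier colors of $v$. Let $\mathrm{Hist}_k(G)=\{\!\{C_k(v):v\in V_G\}\!\}$. We write $G\simeq_{\rm WL}H$ if $\mathrm{Hist}_n(G)=\mathrm{Hist}_n(H)$ for $n=|V_G|$. The following fact is standard. All proofs for the main text are in Section C.

**Lemma 1.** *If $G\simeq_{\rm WL}H$, then $\mathrm{Hist}_k(G)=\mathrm{Hist}_k(H)$ for all $k$. For graphs with at most $K$ nodes, $G\simeq_{\rm WL}H$ if and only if $\mathrm{Hist}_K(G)=\mathrm{Hist}_K(H)$.*

### 2.2 Graph neural networks

We use the architecture of [15, Section A.1]. The initial embedding $h_v^0$ is the one-hot encoding of the label of $v$, and

$$h_v^k=\sigma\Big(W_1^kh_v^{k-1}+W_2^k\sum_{u\in\mathcal N(v)}h_u^{k-1}\Big),\qquad k=1,\dots,K,\tag{1}$$

$$h_G=\mathrm{mlp}\Big(\sum_{v\in V_G}h_v^K\Big)\in[0,1].\tag{2}$$

Here $\sigma=\mathrm{ReLU}$, and the multilayer perceptron (MLP) ends in a sigmoid. The class $\mathrm{GNN}_K$ consists of the maps $G\mapsto h_G$, and $\mathrm{GNN}_K^{\rm bin}$ of the classifiers $\mathbb 1[h_G>1/2]$. As in [15], the width is assumed to be large enough. Section A treats MLP updates and other activations.

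## 3 Node individualization schemes

A *relabeling function* Rel takes a graph $G\in\mathcal G$ and a seed $\omega\in\Omega\subseteq\mathbb N$, and returns $G$ with new labels from a finite set. Its image is denoted by $\mathrm{Rel}(\mathcal G)$. This set is finite even when $\Omega$ is not, since the graphs have bounded size.

**Definition 1.** A graph $G$ is *$k$-weakly individualized* if $C_k$ is injective on $V_G$. A relabeling function is an *individualization scheme* if each graph in its image is $k$-weakly individualized for some $k\ge0$.

On such graphs the WL test makes no errors.

**Lemma 2.** *If $G$ is $k$-weakly individualized, then $G\simeq_{\rm WL}H$ if and only if $G\simeq H$.*

## 4 Sample complexity bounds

### 4.1 VC dimension

**Definition 2.** A class $\mathcal F$ of binary functions on $X$ *shatters* a subset if it realizes all binary labelings of that subset. The VC dimension $\mathrm{VC}(X,\mathcal F)$ is the supremum of the sizes of the shattered finite subsets.

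**Theorem 1** ([15, Theorem 1])**.** *For every relabeling function* Rel,

$$\mathrm{VC}\big(\mathcal G\times\Omega,\ \mathrm{GNN}_K^{\rm bin}\circ\mathrm{Rel}\big)=|\mathrm{Rel}(\mathcal G)/\!\simeq_{\rm WL}|.$$

*For an individualization scheme, this number equals $|\mathrm{Rel}(\mathcal G)/\!\simeq|$.*

The proof uses one kind of layer. For a finite set $X\subset\mathbb Z^p$, define

$$\Phi_X(x)=\Big(\mathrm{ReLU}\big(1+\langle a,x-a\rangle\big)\Big)_{a\in X}.\tag{3}$$

The neuron of $a$ outputs $1$ at $a$, and $0$ at every other integer vector that is no longer than $a$. Its values on longer vectors do not matter.

**Lemma 3.** *The $|X|$ vectors $\Phi_X(x)$, $x\in X$, have integer entries and are linearly independent.*

Let $V$ be the disjoint union of the node sets of the graphs in $\mathrm{Rel}(\mathcal G)$. At each round we apply (3) to the set of inputs that actually occur. With $\Vert$ denoting concatenation, set

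$$x_v^k=h_v^{k-1}\,\Big\Vert\sum_{u\in\mathcal N(v)}h_u^{k-1},\qquad X_k=\{x_v^k:v\in V\},\qquad h_v^k=\Phi_{X_k}(x_v^k).\tag{4}$$

For example, on unlabeled graphs whose degrees are $1$, $2$ and $3$, the first layer receives $(1,1)$, $(1,2)$ and $(1,3)$. It returns $(1,0,0)$, $(2,1,0)$ and $(3,3,1)$.

**Proposition 1.** *For every $k\ge0$, the embeddings (4) are integer vectors computed by $k$ layers of the form (1). Two nodes of $V$ have the same embedding $h^k$ if and only if they have the same color $C_k$, and the embeddings of distinct colors are linearly independent.*

Summing the last embeddings therefore gives one integer vector per WL class. A final application of (3) makes these vectors linearly independent, so that a linear functional can assign them arbitrary signs.

**Discussion** The table compares this argument with the proof obtained by unfolding the citations in [15], even when the improved ReLU simulation of [7] is substituted.

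| Step | Earlier proof [7, 12, 13] | This proof |
|---|---|---|
| Compress count vectors to distinct scalars | Positional encoding | Not needed |
| Restore linear independence | Thresholds or scales fitted to those scalars | Formula (3) |
| Classify histograms | Second encoding, comparisons, AND gates | Formula (3) again |

The construction also makes the widths explicit. If $d$ is the number of WL classes, layer $k$ has one neuron for each of the at most $n_{\max}d$ colors of round $k$. The readout has one hidden layer of $d$ neurons. Only the final $d$ weights depend on the labeling to be realized.

### 4.2 Covering numbers

This section is independent of Theorem 1. Let $D=((G_i,\omega_i,y_i))_{i=1}^m$ be a sample with $y_i\in\{0,1\}$, and let $z_i=\mathrm{Rel}(G_i,\omega_i)$. As in [15], suppose that the $z_i$ lie in a pseudometric space of graphs on which every $g\in\mathrm{GNN}_K$ is $C$-Lipschitz.

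Let $N(\epsilon)$ be the 1-norm covering number of the sample, counted with multiplicity. It is the least size of a set $Q$ in that space with $\frac1m\sum_i\mathrm{dist}(z_i,Q)\le\epsilon$. For $\gamma>0$ and independent uniform signs $\xi_i$, the margin loss and its empirical Rademacher complexity are

$$\ell(t,y)=\min\Big\{1,\max\Big\{0,1-\frac{(2y-1)(2t-1)}{\gamma}\Big\}\Big\},\qquad
\hat{\mathfrak R}_D=\mathbb E\sup_{g}\frac1m\sum_{i=1}^m\xi_i\,\ell(g(z_i),y_i).$$

**Theorem 2.** *For every $\epsilon>0$, we have $\hat{\mathfrak R}_D\le 2C\epsilon/\gamma+\sqrt{N(\epsilon)/(2m)}$. In particular, the bound of [15, Theorem 4] holds:*

$$\hat{\mathfrak R}_D\le\inf_{\alpha>0}\Big(\alpha+\sqrt{8\log(1/\alpha+1)\,N\big(\tfrac{\alpha\gamma}{4C}\big)/m}\Big).$$

**Discussion** The proof moves each graph to its nearest center, and never covers a space of functions. Carrasco et al. [5] use this idea for ordinary covers. We only adapt it to average distances and the margin loss.

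## 5 Conclusion

The VC dimension of a GNN with relabeled inputs can be determined by alternating two observations. A sum of linearly independent embeddings determines its summands, and the layer (3) turns distinct sums into linearly independent embeddings. The same two steps handle both message passing and classification.

## A Additional details

The upper bound in Theorem 1 holds for arbitrary update and readout functions. Here we check that the lower bound also covers the variants of the architecture.

### A.1 MLP updates and larger networks

The other update considered in [15] is $h_v^k=\mathrm{mlp}(x_v^k)$, and (4) already has this form. Since $\Phi_X$ is nonnegative, any further layers of an MLP can be set to the identity. Surplus neurons are given zero outgoing weights.

### A.2 Other activations

The proof needs only some layer that maps a given finite set to a basis. Looking at a longest vector provides one for sign, sigmoid and tanh as well.

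**Lemma 4.** *Let $\sigma:\mathbb R\to\mathbb R$ be nonconstant, with a finite limit $c$ at $-\infty$. For every finite $X\subset\mathbb R^p$, some layer $x\mapsto\sigma(Ax+b)$ maps $X$ to a basis of $\mathbb R^{|X|}$.*

*Proof.* It suffices to show that the functions $x\mapsto\sigma(\langle w,x\rangle+\beta)$ span $\mathbb R^X$, since we can then select a basis among them. Suppose that $\lambda\ne0$ is orthogonal to all of them. They include a nonzero constant, so $\sum_x\lambda_x=0$.

Choose a longest $a$ with $\lambda_a\ne0$, and $t$ with $\sigma(t)\ne c$. By identity (5) below, $\langle a,x-a\rangle<0$ for every other $x$ with $\lambda_x\ne0$. As $s\to+\infty$,

$$0=\sum_x\lambda_x\big(\sigma(t+s\langle a,x-a\rangle)-c\big)\longrightarrow\lambda_a(\sigma(t)-c)\ne0,$$

which is a contradiction. ∎

With this layer in place of $\Phi_X$, and at each hidden layer of an MLP, the proofs of Proposition 1 and Theorem 1 go through with integrality omitted. They then also allow any linearly independent encoding of the labels.

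The spanning property holds for every continuous non-polynomial $\sigma$ too. Indeed, [16, Theorem 5.1] states that arbitrary real values on $r$ distinct points are attained by a linear combination of $r$ such neurons. This last extension is the only claim for which we rely on a cited result.

## B Limitations

As in [15], the required width can be exponential in the graph size or larger. Our network depends on the set $\mathrm{Rel}(\mathcal G)$, and its weights can be very large. The argument says nothing about narrow networks, polynomial activations, or the outcome of training.

## C Missing proofs

### C.1 Proofs from Sections 2 and 3

**Proof of Lemma 1.** Equality of histograms at one round implies equality at all earlier rounds. Both claims therefore follow once we show that equality at round $n=|V_G|$ persists at later rounds.

On $U=V_G\sqcup V_H$, the colorings $C_0,\dots,C_n$ give $n+1$ successively finer partitions. Each has at most $n$ classes, because $H$ uses the same colors as $G$. Two consecutive partitions thus coincide, so $C_{j+1}$ is a function of $C_j$ on $U$ for some $j<n$. By the update rule, $C_{j+2}$ is then a function of $C_{j+1}$, and so on. Hence every later coloring is a function of $C_n$ on $U$, and its two histograms agree. ∎

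**Proof of Lemma 2.** Isomorphisms preserve colors. Conversely, let $G\simeq_{\rm WL}H$. Lemma 1 gives a bijection $\pi:V_G\to V_H$ that preserves $C_{k+1}$, and hence $C_k$ and the labels. In particular, $C_k$ is injective on $V_H$. Since $C_{k+1}(v)=C_{k+1}(\pi(v))$, the sets $\pi(\mathcal N(v))$ and $\mathcal N(\pi(v))$ carry the same $C_k$-colors. They are therefore equal, and $\pi$ is an isomorphism. ∎

### C.2 Proofs from Section 4.1

**Proof of Lemma 3.** Integrality is immediate. For distinct $a,x$ with $\|x\|\le\|a\|$,

$$2\langle a,x-a\rangle=\|x\|^2-\|a\|^2-\|x-a\|^2<0.\tag{5}$$

For $a,x\in X$ the inner product is an integer, so it is at most $-1$ and $\Phi_X(x)_a=0$. Also $\Phi_X(a)_a=1$. When $X$ is sorted by length, with ties broken arbitrarily, the matrix $(\Phi_X(x)_a)_{a,x\in X}$ is therefore triangular with unit diagonal. ∎

**Proof of Proposition 1.** For $k=0$ the embeddings are one-hot. Assume the claim for $k-1$. By linear independence, two sums of embeddings $h^{k-1}$ agree exactly when their summands have the same multiset of colors. Thus $x_v^k=x_w^k$ if and only if $C_k(v)=C_k(w)$. By Lemma 3, $\Phi_{X_k}$ maps the distinct vectors $x_v^k$ to linearly independent integer vectors.

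It remains to remove the bias, which (1) does not allow. Write $\Phi_{X_k}(p\Vert q)=\mathrm{ReLU}(A_1p+A_2q+b)$. By linear independence, there is a vector $\eta$ with $\langle\eta,h_v^{k-1}\rangle=1$ for all $v\in V$. Take $W_1^k=A_1+b\eta^\top$ and $W_2^k=A_2$. ∎

**Proof of Theorem 1.** Let $d=|\mathrm{Rel}(\mathcal G)/\!\simeq_{\rm WL}|$.

For the upper bound, fix any GNN. By induction, $h_v^k$ is a function of $C_k(v)$, since this color determines the previous color of $v$ and the multiset of previous colors of its neighbors. The output thus depends only on $\mathrm{Hist}_K$, and by Lemma 1 only on the WL class. A shattered set consequently contains at most one pair $(G,\omega)$ for each of the $d$ classes.

For the lower bound, take the embeddings (4) and put

$$s_H=\sum_{v\in V_H}h_v^K,\qquad S=\{s_H:H\in\mathrm{Rel}(\mathcal G)\}.$$

By Proposition 1 and Lemma 1, $s_H=s_{H'}$ if and only if $H\simeq_{\rm WL}H'$. Given any labeling $y:S\to\{0,1\}$, Lemma 3 provides a vector $w$ with

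$$\langle w,\Phi_S(s)\rangle=2y(s)-1\qquad\text{for all }s\in S.$$

The readout $\mathrm{sigmoid}(\langle w,\Phi_S(s_H)\rangle)$ has the form (2), and it exceeds $1/2$ exactly when $y(s_H)=1$. Choosing one pair $(G,\omega)$ for each class of relabeled graphs thus gives a shattered set of size $d$.

For an individualization scheme, Lemma 2 shows that $\simeq_{\rm WL}$ and $\simeq$ coincide on $\mathrm{Rel}(\mathcal G)$. ∎

### C.3 Proofs from Section 4.2

**Proof of Theorem 2.** Take a cover of size $N(\epsilon)$, and let $q_i$ be a center nearest to $z_i$. The loss is $2/\gamma$-Lipschitz in its first argument. Replacing every $z_i$ by $q_i$ therefore changes the Rademacher complexity by at most $2C\epsilon/\gamma$.

Group the indices by the value of $(q_i,y_i)$ into sets $I_1,\dots,I_r$, where $r\le2N(\epsilon)$, and let $T_j=\sum_{i\in I_j}\xi_i$. For each $g$, the loss is constant on each group and lies in $[0,1]$. By the symmetry of $T_j$ and the Cauchy-Schwarz inequality,

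$$\mathbb E\sup_g\frac1m\sum_i\xi_i\,\ell(g(q_i),y_i)\le\frac1m\sum_j\mathbb E\max\{T_j,0\}\le\frac1{2m}\sum_j\sqrt{|I_j|}\le\sqrt{\frac{N(\epsilon)}{2m}}.$$

This proves the first bound. For the second, if $\alpha\le1$, take $\epsilon=\alpha\gamma/(4C)$ and use $8\log(1/\alpha+1)\ge8\log2>1/2$. If $\alpha>1$, use $\hat{\mathfrak R}_D\le1$. ∎
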